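# A Short Proof that Influence Functions Give the Steepest Descent of Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Ustun and Calmon reduce the disparate impact of a fixed classifier by perturbing the input distribution of one group. Their main theorem identifies the best local perturbation as the negative normalized influence function. In this paper, we prove the theorem in two steps: replace the discrimination metric by a linear one, and expand a square. The proof uses no outside result and holds on any input space. It also shows that the best direction is unique and gives the exact loss incurred by any other direction. The closed-form influence functions of all five metrics in their paper then follow from two derivatives. We use the differentiability assumption made in the original proof, and show that it cannot be dropped.

## 1. Introduction

A classifier can perform differently on two groups even if it never sees group membership, because the groups have different input distributions. Wang et al. (2018b) study this disparity through a *counterfactual distribution*: an input distribution for the disadvantaged group under which the performance gap is smallest. They compute it by a descent procedure, which requires answers to two questions:

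- Which small reweighting of the inputs lowers the gap fastest?
- How can this reweighting be computed for a given fairness criterion?

Their main theorem answers the first question (Proposition 3, which reappears as Proposition 2 of Wang et al., 2019). Their Propositions 5, 6 and 8 answer the second through separate calculations. We obtain both answers from one observation: every limit involved is a slope along a straight segment, so only the linear part of the metric matters.

Our contributions are as follows:

1. We prove the steepest descent theorem, with uniqueness and an exact remainder (Proposition 1). The complete proof is Appendix A.1.
2. We read off the five closed-form influence functions from the first step of that proof (Proposition 2).
3. We show that nothing has been given up. The theorem is false without the assumption made in its original proof (Example 1). On a finite space, the assumption is also necessary in a precise sense (Proposition 3).

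Linearizing a statistical functional is a classical idea of von Mises (1947), and expanding a square is the usual proof of the Cauchy–Schwarz inequality. We claim neither idea. Section 5 compares our argument with earlier ones.

## 2. Framework

This section fixes notation and states our one assumption.

### Preliminaries

Let $X\in\mathcal X$ be the input, $Y\in\{0,1\}$ the outcome, $S\in\{0,1\}$ the sensitive attribute, and $h:\mathcal X\to[0,1]$ a fixed classifier. Let $\mathcal P$ be the set of distributions on $\mathcal X$, and put $P_i\triangleq P_{X|S=i}$. We write $\mathbb E_Q$ for expectation under $Q$, and $\mathbb E$ for expectation under $P_0$.

Wang et al. (2018b) work with discrete inputs. Unless stated otherwise, we allow any measurable space $\mathcal X$ and take all functions on it to be measurable.

### Discrimination Metrics

With $h$, $P_{Y|X,S}$, $P_S$ and $P_1$ held fixed, a *discrimination metric* is a map $\mathsf M:\mathcal P\to\mathbb R$. Its value $\mathsf M(Q)$ is the disparity when the inputs of group $S=0$ have distribution $Q$. We call a metric *linear* if it has the form $Q\mapsto\mathbb E_Q[g]$.

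**Definition 1.** A bounded function $g:\mathcal X\to\mathbb R$ is a *gradient* of $\mathsf M$ at $P_0$ if the remainder $\mathsf R(Q)\triangleq\mathsf M(Q)-\mathbb E_Q[g]$ has slope zero along every segment leaving $P_0$. That is, for each $Q\in\mathcal P$,
$$
\mathsf R\big((1-t)P_0+tQ\big)=\mathsf R(P_0)+o(t)\qquad\text{as }t\downarrow0 .
$$

We assume that a gradient exists. This is Gâteaux differentiability at the single point $P_0$, with no uniformity in $Q$.

The original proof makes the same assumption (Wang et al., 2018b, Appendix B.4). It begins by taking the influence function $\psi$ to satisfy $\mathbb E[\psi]=0$ and
$$
\lim_{t\downarrow0}\frac{\mathsf M((1-t)P_0+tQ)-\mathsf M(P_0)}{t}=\mathbb E_Q[\psi]\qquad\text{for all }Q\in\mathcal P .
$$
These conditions say that $\psi$ is a gradient. Boundedness is automatic: if $|\psi(x_n)|\ge 2^n$ for all $n\ge1$, then $\psi$ is not integrable under $Q=\sum_n2^{-n}\delta_{x_n}$.

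## 3. Methodology

We first state the steepest descent theorem, and then apply it to the standard fairness criteria.

### Influence Functions

The theorem relates two ways of moving $P_0$: adding mass at one point, and reweighting all points. Both definitions below are those of Wang et al. (2018b).

**Definition 2.** The *influence function* of $\mathsf M$ is
$$
\psi(x)\triangleq\lim_{\epsilon\downarrow0}\frac{\mathsf M\big((1-\epsilon)P_0+\epsilon\delta_x\big)-\mathsf M(P_0)}{\epsilon}. \tag{1}
$$

**Definition 3.** A *perturbation function* is a function $f$ with $\mathbb E[f]=0$ and $\mathbb E[f^2]=1$ such that $P_0(1+\epsilon f)$ is a distribution for small $\epsilon>0$. The slope of $\mathsf M$ in direction $f$ is
$$
\Delta(f)\triangleq\lim_{\epsilon\downarrow0}\frac{\mathsf M\big(P_0(1+\epsilon f)\big)-\mathsf M(P_0)}{\epsilon}. \tag{2}
$$

We identify perturbation functions that agree $P_0$-almost surely, since they produce the same distributions.

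**Proposition 1 (steepest descent).** *If $\mathsf M$ has a gradient $g$ at $P_0$, then the limits (1) and (2) exist and $\psi=g-\mathbb E[g]$. If also $\sigma\triangleq\sqrt{\mathbb E[\psi^2]}\neq0$, then $\Delta$ has a unique minimizer among perturbation functions, namely*
$$
\operatorname*{argmin}_f\Delta(f)=-\frac{\psi}{\sigma}. \tag{3}
$$
*More precisely, every perturbation function $f$ satisfies*
$$
\Delta(f)=-\sigma+\frac\sigma2\,\mathbb E\Big[\Big(f+\frac\psi\sigma\Big)^2\Big]. \tag{4}
$$

Equation (3) is the main theorem of Wang et al. (2018b). Equation (4) adds that any other direction, such as one estimated from data, loses exactly $\sigma/2$ times its mean squared distance from the best one.

### Computing Influence Functions

By Proposition 1, an influence function is found by centering a gradient. Let $\mathcal X$ be finite, and write
$$
y(x)\triangleq P_{Y|X,S=0}(1|x),\qquad s(x)\triangleq P_{S|X}(1|x),\qquad p_i\triangleq\mathbb E_{P_i}[h].
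$$
Four of the five metrics in Wang et al. (2018b) have the form
$$
\mathsf M(Q)=\frac{\mathbb E_Q[a]}{\mathbb E_Q[b]}-c, \tag{5}
$$
where the constant $c$ is the performance on group $S=1$, and $a,b$ are given in Table 1.

| Metric | $a$ | $b$ |
|---|---|---|
| Calibration Error (CAL) | $\lvert y-h\rvert$ | $1$ |
| False Discovery Rate (FDR) | $h(1-y)$ | $h$ |
| False Negative Rate (FNR) | $(1-h)y$ | $y$ |
| False Positive Rate (FPR) | $h(1-y)$ | $1-y$ |

*Table 1: Discrimination metrics written as ratios of expectations.*

The fifth is Distribution Alignment (DA):
$$
\mathsf M(Q)=d\big(\mathbb E_Q[h]\big)+\lambda\sum_xQ(x)\log\frac{Q(x)}{P_1(x)},
\qquad
d(p)\triangleq p\log\frac p{p_1}+(1-p)\log\frac{1-p}{1-p_1}. \tag{6}
$$
Only the values of (5) and (6) near $P_0$ matter.

**Proposition 2.** *If $\mathbb E[b]>0$, then the metric (5) has a gradient at $P_0$, and*
$$
\psi=\frac{\mathbb E[b]\,a-\mathbb E[a]\,b}{\mathbb E[b]^2}. \tag{7}
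$$
*If $0<p_0,p_1<1$ and $P_0,P_1$ are positive on $\mathcal X$, then DA has a gradient at $P_0$, and*
$$
\psi=(h-p_0)\log\frac{p_0(1-p_1)}{p_1(1-p_0)}+\lambda\Big(\log\frac{1-s}{s}-\mathbb E\Big[\log\frac{1-s}{s}\Big]\Big). \tag{8}
$$
*When $\lambda=0$, the last term is absent and positivity of $P_0,P_1$ is not needed.*

The conditions only keep the denominators and logarithms well defined. Formulas (7) and (8) recover Propositions 5, 6 and 8 of Wang et al. (2018b). Since gradients add, Proposition 1 applies to all five metrics and to their linear combinations.

## 4. Demonstrations

The original theorem mentions differentiability in its proof but not in its statement. One might therefore hope that (3) holds whenever the limits (1) and (2) exist. This fails even for a Lipschitz metric on three points.

**Example 1.** Let $P_0$ be uniform on $\{1,2,3\}$, write $q_i=Q(i)$, and set
$$
\mathsf M(Q)=1+q_1+\operatorname{median}(q_1-q_2,\;q_2-q_3,\;q_3-q_1).
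$$
On each path in (1), two of the $q_i$ are equal, so the median vanishes. Hence $\psi=(2,-1,-1)/3$, and the direction proposed by (3) is $u=(-2,1,1)/\sqrt2$. For every perturbation function $f$,
$$
3\Delta(f)=f_1+\operatorname{median}(f_1-f_2,\;f_2-f_3,\;f_3-f_1).
$$
Thus $\Delta(u)=-\sqrt2/3$. The perturbation function $f=\sqrt{3/2}\,(-1,0,1)$ does better, with $\Delta(f)=-\sqrt6/3$.

The next result turns this example into a converse. It is not used in the proof of Proposition 1.

**Proposition 3.** *Let $2\le|\mathcal X|<\infty$, let $P_0$ be positive, and suppose that the limits (1) and (2) exist and are finite. Suppose that, for every $k:\mathcal X\to\mathbb R$, the metric $\mathsf M(Q)+\mathbb E_Q[k]$ satisfies (3) whenever its influence function is nonzero. Then $\mathsf M$ has a gradient at $P_0$.*

In this setting, the metrics covered by Proposition 1 therefore form the largest class that satisfies the theorem and is closed under adding linear metrics.

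## 5. Discussion and Related Work

We compare our proof with the closest arguments, and then note its limits.

*The Original Proofs:* Wang et al. (2018b) build an auxiliary distribution from the constant $\sup|f|+1$, rescale a limit, evaluate it through the Gâteaux formula, and invoke Cauchy–Schwarz. They then return to (1) to compute the closed forms, using a series expansion for DA. Their earlier theorem for KL objectives uses an orthogonal decomposition based on maximal correlation (Wang et al., 2018a). Our proof needs no auxiliary distribution, bound on $|f|$, series expansion or decomposition. The rescaling calculation disappears because a slope of zero does not depend on the speed of travel.

*Influence Functions as Gradients:* That an influence function is a centered gradient is well known (Hampel, 1974; Huber, 1981). Recent accounts include Cerreia-Vioglio et al. (2024), Carrasco and Cholaquidis (2026), and Nabi (2026). Definition 1 is a form of the affine differentiability studied by Cerreia-Vioglio et al. They also show, for distributions on an interval, that an influence function can exist without a gradient. Example 1 is in the same spirit. Computing influence functions by ordinary differentiation on a discrete space is a standard device (see e.g., Kennedy, 2022).

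*Steepest Descent on the Simplex:* The direction in (3) is the normalized negative gradient in the geometry of Shahshahani (1979), or the natural gradient direction of Amari (1998). The linear case also underlies the variance expansion of Duchi and Namkoong (2016).

### Limitations

*Extent of the Simplification:* The shortest alternative that we can assemble from this literature has three steps. It identifies $\psi$ with a centered gradient, transfers the derivative from mixtures to reweightings, and applies Cauchy–Schwarz with its equality case. We perform the first two by one substitution and prove the third in one line. This is a modest saving, and it introduces no new principle. Little room remains, since for linear metrics the theorem already says that a correlation is at least $-1$ and identifies the case of equality.

*Scope:* Our results concern a single infinitesimal step. We do not revisit the estimation bounds of Wang et al. (2018b) or the convergence of their algorithm.

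### Extensions

*Other Prediction Tasks:* Proposition 1 uses no property of the classifier or the labels. It applies unchanged to multiclass and regression metrics that have a gradient.

## Appendix A. Omitted Proofs

### A.1 Proof of Proposition 1

*Proof.* The paths in (1) and (2) are segments leaving $P_0$, so $\mathsf R$ has slope zero along them. We may therefore replace $\mathsf M(Q)$ by $\mathbb E_Q[g]$. The difference quotients then no longer depend on $\epsilon$, and since $\mathbb E[f]=0$ they give
$$
\psi=g-\mathbb E[g],\qquad\Delta(f)=\mathbb E[fg]=\mathbb E[f\psi].
$$
If $\sigma\neq0$, then $-\psi/\sigma$ is bounded with mean zero and variance one, so it is a perturbation function. For any perturbation function $f$,
$$
\mathbb E\big[(f+\psi/\sigma)^2\big]=2+2\Delta(f)/\sigma .
$$
This is (4). The left side is nonnegative and vanishes exactly when $f=-\psi/\sigma$, which gives (3). □

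### A.2 Proof of Proposition 2

*Proof.* Under the stated conditions, (5) and (6) are smooth functions of the vector $Q\in\mathbb R^{\mathcal X}$ near $P_0$. By the chain rule, the partial derivatives $g(x)=\partial\mathsf M/\partial Q(x)$ at $P_0$ form a gradient. They are, respectively,
$$
g=\frac{\mathbb E[b]\,a-\mathbb E[a]\,b}{\mathbb E[b]^2}
\qquad\text{and}\qquad
g=h\log\frac{p_0(1-p_1)}{p_1(1-p_0)}+\lambda\Big(1+\log\frac{P_0}{P_1}\Big).
$$
The first has mean zero, so it equals $\psi$. In the second, Bayes' rule shows that $\log(P_0/P_1)$ and $\log((1-s)/s)$ differ by a constant. Subtracting the mean gives (8). □

### A.3 Proof of Proposition 3

*Proof.* The metric $\mathsf M(Q)+\mathbb E_Q[k]$ has influence function $\psi+k-\mathbb E[k]$ and slopes $\Delta(f)+\mathbb E[fk]$. Since $|\mathcal X|\ge2$, some $k$ makes this influence function nonzero. By (3) it is then a multiple of a perturbation function, so $\mathbb E[\psi]=0$.

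Put $\rho(f)\triangleq\Delta(f)-\mathbb E[f\psi]$. Given perturbation functions $u,f$ and $t>0$, take $k=-\psi-tu$. The resulting influence function is $-tu$, so (3) says that $u$ is optimal:
$$
\rho(u)-t\le\rho(f)-t\,\mathbb E[fu].
$$
Letting $t\downarrow0$ gives $\rho(u)\le\rho(f)$. As $u$ and $f$ were arbitrary, $\rho$ is constant.

Every distribution $Q\neq P_0$ equals $P_0(1+\tau f)$ for a perturbation function $f$, where $\tau>0$ is the standard deviation of $Q/P_0$ under $P_0$. Along $(1-t)P_0+tQ$, the remainder of Definition 1 with $g=\psi$ has slope $\tau\rho(f)$ at $t=0$. For $Q=\delta_x$, this slope is $\psi(x)-(\psi(x)-\mathbb E[\psi])=0$. Hence the constant $\rho$ is zero, and $\psi$ is a gradient. □
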